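\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathbf{X}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\HK}{\mathcal{H}_{\K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\tilde\beta}
\DeclareMathOperator{\tr}{tr}

\title{On a short proof of the error bounds for recovering\\ the Radon-Nikodym derivative by Nystr\"om subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper is concerned with the error bounds of Myleiko and Solodky for recovering the Radon-Nikodym derivative by Tikhonov regularization on a Nystr\"om subspace. We give a short self-contained proof of these bounds, for a derivative inside the reproducing kernel Hilbert space as well as outside it. All four bounds follow from one energy estimate. The subsampling is controlled by a trace that contracts in expectation with each new point. No matrix concentration inequality, Cordes inequality or operator monotonicity is used, and the resulting bounds are slightly sharper than the original ones.
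\end{abstract}

\section{Introduction}

The subject of this study is the accuracy of a kernel method for estimating the Radon-Nikodym derivative $\beta=dq/dp$ from samples of two probability measures. Such estimates supply, for example, the importance weights in covariate shift adaptation. The regularized least squares estimate in a reproducing kernel Hilbert space (RKHS) was analyzed in \cite{KSS}, \cite{NZP}. Its cost is cubic in the sample size, so for large data one restricts it to the span of a few randomly chosen kernel sections. This is the Nystr\"om subsampling; for its theory in regression see \cite{RCR}, \cite{LMP}, \cite{WW}.

Myleiko and Solodky \cite[Theorems 4.1 and 5.1]{MS} bounded the error of the subsampled estimate of $\beta$ in terms of the smoothness of $\beta$ and the capacity of the RKHS. Related bounds under power source conditions appear in \cite{DFS}. The proofs known to us follow the scheme of \cite{RCR}: the error is split into several terms, each term is written as a product of operators, and the factors are estimated one by one. In \cite{MS} this is done separately for each of four bounds, with the help of the Cordes inequality, operator monotonicity and estimates for projected resolvents. The quality of the subsample is taken from \cite[Lemma 6]{RCR}, which in turn rests on a noncommutative Bernstein inequality.

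Our aim is to prove both theorems of \cite{MS} without these tools. We test the equation for the approximant with a single function and solve a scalar quadratic inequality. This gives an estimate against an arbitrary comparison element (Proposition \ref{energy}), and the theorems follow by choosing that element. We also reprove the subsampling lemma of \cite{RCR}, using only orthonormal systems and Markov's inequality (Lemma \ref{nys}). Every auxiliary statement is proved in full. The statements in \cite{MS} contain two misprints and a tacit restriction on the confidence level, which we discuss in Appendix \ref{apC}.

The underlying ideas have the following origins. The energy estimate and the duality step are modelled on Strang's first lemma and the Aubin--Nitsche argument for finite elements \cite{Cia}. The Galerkin interpretation of the Nystr\"om method is also used in \cite[Proposition 3.9]{FT}, for fixed points and in the empirical norm. The trace in the proof of Lemma \ref{nys} is the potential used by Epperly \cite[Lemmas 4.1 and 4.2]{Epp} for the randomly pivoted Cholesky algorithm; see also \cite{CRP}. There the points are drawn adaptively, whereas we apply the potential to independent points after normalizing the kernel sections. Lemma \ref{bern} is a classical inequality for sums of random vectors \cite{PS}, and the proof we include is that of Pinelis \cite{Pin}. It is applied much as in \cite{CDV}.

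Section 2 describes the problem and the method. Section 3 collects the assumptions, the probabilistic lemmas and the energy estimate. Sections 4 and 5 treat a derivative inside and outside the RKHS, and Section 6 recalls the computational cost. The remaining proofs are in the Appendices.

\section{Problem setting}

Let $p,q$ be probability measures on $\X\subset\mathbb R^d$ with $dq=\beta\,dp$ and $\beta\in L_{2,p}$. We observe two independent i.i.d.\ samples, $x_1,\dots,x_N$ from $p$ and $x_1',\dots,x_M'$ from $q$, with empirical measures $\hat p$ and $\hat q$. We write $p(u)$ for $\int u\,dp$, and likewise for the other measures. The norm and inner product of $L_{2,p}$ carry the subscript $p$, so that $q(u)=\langle\beta,u\rangle_p$.

\subsection{Reproducing Kernel Hilbert Space}

Let $\HK$ be the RKHS of a continuous kernel with $\K(x,x)\le\kappa^2$. Its norm and inner product carry the subscript $\K$, and $\K_x=\K(\cdot,x)$. Let $J_p\colon\HK\to L_{2,p}$ be the embedding, which we omit inside $L_{2,p}$-norms. For $0<\alpha\le\|J_p^*J_p\|$ put
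\[
T=J_p^*J_p=\int_\X\K_x\otimes\K_x\,dp(x),\qquad T_\alpha=\alpha I+T .
\]
We shall work with the energy norm and its dual,
\[
\|u\|_\alpha=\|T_\alpha^{1/2}u\|_\K=\big(\|u\|_p^2+\alpha\|u\|_\K^2\big)^{1/2},
\qquad \|f\|_*=\|T_\alpha^{-1/2}f\|_\K .
\]
They satisfy $|\langle f,u\rangle_\K|\le\|f\|_*\|u\|_\alpha$ and $\sqrt\alpha\|f\|_*\le\|f\|_\K$. In terms of the normalized sections $\xi_x=T_\alpha^{-1/2}\K_x$ the reproducing property reads
\begin{equation}\label{repr}
u(x)=\langle\xi_x,T_\alpha^{1/2}u\rangle_\K .
\end{equation}
The capacity of $\HK$ is measured by
\[
\N_\infty(\alpha)=\sup_{x\in\X}\|\xi_x\|_\K^2,\qquad
\N(\alpha)=\int_\X\|\xi_x\|_\K^2\,dp(x)=\tr(TT_\alpha^{-1}).
\]
Since $\alpha\le\|T\|\le\kappa^2$, we have
\begin{equation}\label{cap}
1/2\le\N(\alpha)\le\N_\infty(\alpha)\le\kappa^2/\alpha .
\end{equation}

\subsection{Source condition}

Let $\F$ be the class of continuous increasing functions $\phi$ on $[0,\|T\|]$ with $\phi(0)=0$ and $\phi^2$ concave. Monotonicity for $t\le\alpha$ and concavity for $t\ge\alpha$ give $\phi^2(t)\le(1+t/\alpha)\phi^2(\alpha)$. Hence, for $Z=J_p^*J_p$ on $\HK$ or $Z=J_pJ_p^*$ on $L_{2,p}$,
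\begin{equation}\label{source}
f=\phi(Z)\mu,\quad\|\mu\|\le\varkappa
\qquad\Longrightarrow\qquad
\sqrt\alpha\,\|(\alpha I+Z)^{-1/2}f\|\le\varkappa\,\phi(\alpha).
\end{equation}

\subsection{Nystr\"om subsampling}

In the plain Nystr\"om subsampling one selects $m$ of the points $x_i$ uniformly without replacement. The selected points $z_1,\dots,z_m$ are therefore i.i.d.\ with law $p$. In \cite{MS} the trial space $V$ is spanned by $\K_{z_1},\dots,\K_{z_m}$ and by $m$ of the sections $\K_{x_j'}$. Our error analysis uses only that $V$ is a closed subspace containing all $\K_{z_i}$. With $P$ the orthogonal projector of $\HK$ onto $V$, the approximant of \cite{MS} is
\[
\tb=(\alpha I+P\hat TP)^{-1}P\hat g,\qquad
\hat T=\frac1N\sum_{i=1}^N\K_{x_i}\otimes\K_{x_i},\qquad
\hat g=\frac1M\sum_{j=1}^M\K_{x_j'} .
\]
From $\alpha\tb=P(\hat g-\hat TP\tb)$ we see that $\tb\in V$ and
\begin{equation}\label{gal}
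\hat p(\tb u)+\alpha\langle\tb,u\rangle_\K=\hat q(u)\qquad\text{for all }u\in V .
\end{equation}

\section{Auxiliary statements and assumptions}

Throughout, $0<\delta<1$ and $\ell=\log\frac2\delta$. The letter $C$ stands for positive constants that depend only on $\kappa$, on $\phi(\|T\|)$ and on the norm bounds in the source conditions.

\begin{assumption}\label{ass}
The regularization parameter satisfies $\ell/N\le\alpha\le\|T\|$. If $\alpha\le1/2$, then also
\[
m\ge2\N_\infty(\alpha)\log\frac{6\N(\alpha)}\delta .
\]
\end{assumption}

The hypotheses of \cite{MS} are, with a sufficiently large $C$,
\begin{equation}\label{old}
m\ge C\N_\infty(\alpha)\log\frac1\alpha\log\frac1\delta,\qquad
\frac CN\log\frac N\delta\le\alpha\le\|T\| .
\end{equation}
Here $\delta$ has to stay away from $1$ (see Appendix \ref{apC}), say $\delta\le1/2$. Then (\ref{old}) implies Assumption \ref{ass}. Indeed, $\ell\le2\log\frac N\delta$, and for $\alpha\le1/2$ we get from (\ref{cap}) that
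$\log\frac{6\N(\alpha)}\delta\le\log\frac{6\kappa^2}{\alpha\delta}\le C\log\frac1\alpha\log\frac1\delta$.

The error bounds will be expressed through
\[
\eps_p=\sqrt{\frac{\N(\alpha)\,\ell}N},\qquad
\eps_q=\sqrt{\frac{\N_\infty(\alpha)\,\ell}M},\qquad
\rho=1+\frac{\eps_p}{\sqrt\alpha}.
\]
Since $\rho^k\le1+k\rho^{k-1}(\rho-1)$ and $\phi(\alpha)\le C$, we have
\begin{equation}\label{absorb}
\rho^k\sqrt\alpha\,\phi(\alpha)\le\sqrt\alpha\,\phi(\alpha)+C\rho^{k-1}\eps_p,\qquad k=1,2,3.
\end{equation}

\begin{lemma}\label{nys}
With probability at least $1-2\N(\alpha)\exp\big(-\frac m{2\N_\infty(\alpha)}\big)$, every $w\in\HK$ that vanishes at $z_1,\dots,z_m$ satisfies $\|w\|_p^2\le3\alpha\|w\|_\K^2$.
\end{lemma}

\begin{lemma}\label{bern}
Let $Y,Y_1,\dots,Y_n$ be i.i.d.\ elements of a separable Hilbert space with $\|Y\|\le a$ and $\E\|Y\|^2\le\sigma^2$, where $a,\sigma>0$. For $t>0$, with probability at least $1-2e^{-t}$,
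\[
\Big\|\frac1n\sum_{i=1}^nY_i-\E Y\Big\|\le2\sigma\sqrt{\frac tn}+\frac{2at}n .
\]
\end{lemma}

These two lemmas enter only through the following consequence.

\begin{lemma}\label{event}
Under Assumption \ref{ass}, with probability at least $1-\delta$, for all $u,v\in\HK$ and $w\in V^\perp$,
\begin{align}
\|w\|_\alpha&\le C\sqrt\alpha\,\|w\|_\K,\label{eV}\\
|(\hat q-q)(u)|&\le C\eps_q\|u\|_\alpha,\label{eq}\\
|(\hat p-p)(uv)|&\le C\eps_p\|u\|_\alpha\|v\|_\K.\label{ep}
\end{align}
\end{lemma}

Lemmas \ref{nys}--\ref{event} are proved in Appendix \ref{apA}. The rest of the argument is deterministic and takes place on the event of Lemma \ref{event}.

\begin{proposition}\label{energy}
Suppose that (\ref{eV})--(\ref{ep}) hold. For any $f\in\HK$ put
\[
D(f)=\|\beta-f\|_p+\alpha\|f\|_*+\eps_p\|f\|_\K+\eps_q .
\]
Then
\[
\sqrt\alpha\,\|\tb-f\|_\K\le C\rho\,D(f),\qquad\|\tb-f\|_\alpha\le C\rho^2D(f).
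\]
\end{proposition}

\begin{proof}
Write $D=D(f)$, $v=Pf$ and $\tb-f=h-w$, where $h=\tb-v\in V$ and $w=f-v\in V^\perp$. By (\ref{eV}),
\[
\|w\|_\alpha^2\le C\alpha\|w\|_\K^2=C\alpha\langle f,w\rangle_\K\le C\alpha\|f\|_*\|w\|_\alpha .
\]
Thus $\|w\|_\alpha\le CD$, so that $\|\beta-v\|_p\le CD$, and it remains to estimate $h$.

Take $u=h$ in (\ref{gal}). Since $q(h)=\langle\beta,h\rangle_p$ and $\langle v,h\rangle_\K=\langle f,h\rangle_\K$, we obtain
\begin{equation}\label{test}
\begin{split}
\hat p(h^2)+\alpha\|h\|_\K^2
&=\langle\beta-v,h\rangle_p-\alpha\langle f,h\rangle_\K+(p-\hat p)(hv)+(\hat q-q)(h)\\
&\le CD\|h\|_\alpha ,
\end{split}
\end{equation}
where we used (\ref{eq}), (\ref{ep}) and $\|v\|_\K\le\|f\|_\K$. In particular,
\begin{equation}\label{hK}
\sqrt\alpha\,\|h\|_\K\le C\sqrt{D\|h\|_\alpha}.
\end{equation}
By (\ref{ep}), the left side of (\ref{test}) differs from $\|h\|_\alpha^2$ by at most $C\eps_p\|h\|_\alpha\|h\|_\K$. Therefore
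\[
\|h\|_\alpha\le CD+C\eps_p\|h\|_\K\le CD+C\rho\sqrt{D\|h\|_\alpha}\le C\rho^2D+\tfrac12\|h\|_\alpha .
\]
Hence $\|h\|_\alpha\le C\rho^2D$, and (\ref{hK}) gives $\sqrt\alpha\|h\|_\K\le C\rho D$.
\end{proof}

The next assumption, also taken from \cite{MS}, is needed only to convert the theorems into rates.

\begin{assumption}\label{ker}
There are $\zeta\in\F$ and $\bar\varkappa>0$ such that $\K_x=\zeta(T)\mu_x$ with $\|\mu_x\|_\K\le\bar\varkappa$ for all $x\in\X$. In addition, $\N(\alpha)\le N\alpha$.
\end{assumption}

Under this assumption, (\ref{source}) and the definition of $\rho$ give
\begin{equation}\label{rates}
\N_\infty(\alpha)\le C\zeta^2(\alpha)/\alpha,\qquad\rho\le1+\sqrt\ell\le C\sqrt\ell .
\end{equation}

\section{Case $\beta\in\HK$}

\begin{theorem}\label{in}
Let Assumption \ref{ass} hold, and let $\beta=\phi(J_p^*J_p)\mu$ with $\phi\in\F$ and $\|\mu\|_\K\le\varkappa$. Then with probability at least $1-\delta$
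\begin{align*}
\|\beta-\tb\|_\K&\le C\Big(\phi(\alpha)+\frac{\rho\,(\eps_p+\eps_q)}{\sqrt\alpha}\Big),\\
\|\beta-\tb\|_p&\le C\big(\sqrt\alpha\,\phi(\alpha)+\rho^2(\eps_p+\eps_q)\big).
\end{align*}
\end{theorem}

\begin{proof}
We have $\|\beta\|_\K\le C$, and $\alpha\|\beta\|_*\le\varkappa\sqrt\alpha\,\phi(\alpha)$ by (\ref{source}). So $D(\beta)\le C(\sqrt\alpha\,\phi(\alpha)+\eps_p+\eps_q)$. Apply Proposition \ref{energy} with $f=\beta$, and then (\ref{absorb}) with $k=1$ and $k=2$.
\end{proof}

Put $\nu=N^{-1/2}+M^{-1/2}$, so that $\eps_p+\eps_q\le\nu\sqrt{\N_\infty(\alpha)\ell}$. Substituting (\ref{rates}) gives the following statement.

\begin{corollary}\label{corin}
Under the conditions of Theorem \ref{in} and Assumption \ref{ker}, with probability at least $1-\delta$
\[
\|\beta-\tb\|_\K+\frac1{\sqrt\alpha}\|\beta-\tb\|_p\le C\Big(\phi(\alpha)+\nu\frac{\zeta(\alpha)}\alpha\Big)\ell^{3/2}.
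\]
\end{corollary}

\begin{remark}\label{cmp}
To compare with \cite{MS}, put
\[
b=\frac{2\kappa}{\sqrt{N\alpha}}\Big(\frac\kappa{\sqrt{N\alpha}}+\sqrt{\N(\alpha)}\Big),\qquad
G=1+(b\ell)^2,\qquad\Delta=\nu\sqrt{\N_\infty(\alpha)\ell};
\]
in the notation of that paper $b=\mathcal B_{N,\alpha}/\sqrt\alpha$. Up to constant factors, and with the correction explained in Appendix \ref{apC}, the two bounds of \cite[Theorem 4.1]{MS} are
\[
G^{1/2}\big(\phi(\alpha)+\Delta/\sqrt\alpha\big)\qquad\text{and}\qquad G\big(\sqrt\alpha\,\phi(\alpha)+\Delta\big).
\]
We have $\eps_p+\eps_q\le\Delta$ and $\rho-1\le b\sqrt\ell/(2\kappa)$, whence $\rho^2\le CG$. So Theorem \ref{in} implies both bounds and removes the factors $G^{1/2}$ and $G$ from the terms containing $\phi$. Corollary \ref{corin} is \cite[Theorem 4.3]{MS} with $\ell^{3/2}$ in place of $\ell^2$. The rates given there follow by balancing its two terms.
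\end{remark}

\section{Case $\beta\in L_{2,p}\setminus\HK$}

Here the source condition is imposed in $L_{2,p}$. The comparison element in Proposition \ref{energy} is now the Tikhonov approximation of $\beta$ from exact data.

\begin{theorem}\label{out}
Let Assumption \ref{ass} hold, and let $\beta=\phi(J_pJ_p^*)\mu$ with $\phi\in\F$ and $\|\mu\|_p\le\varkappa$. Then with probability at least $1-\delta$
\begin{align*}
\|J_p^*(\beta-J_p\tb)\|_\K&\le C\big(\sqrt\alpha\,\phi(\alpha)+\rho^2(\eps_p+\eps_q)\big),\\
\|\beta-\tb\|_p&\le C\big(\rho^3\phi(\alpha)+\rho^2\eps_q\big).
\end{align*}
\end{theorem}

See Appendix \ref{apB} for the proof. Substituting (\ref{rates}) again gives a corollary.

\begin{corollary}\label{corout}
Under the conditions of Theorem \ref{out} and Assumption \ref{ker}, with probability at least $1-\delta$
\begin{align*}
\|J_p^*(\beta-J_p\tb)\|_\K&\le C\Big(\sqrt\alpha\,\phi(\alpha)+\nu\frac{\zeta(\alpha)}{\sqrt\alpha}\Big)\ell^{3/2},\\
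\|\beta-\tb\|_p&\le C\Big(\phi(\alpha)+\frac{\zeta(\alpha)}{\sqrt{\alpha M}}\Big)\ell^{3/2}.
\end{align*}
\end{corollary}

\begin{remark}\label{cmp2}
With the notation and conventions of Remark \ref{cmp}, the two bounds of \cite[Theorem 5.1]{MS} are
\[
\sqrt\alpha\,\phi(\alpha)+G^{5/4}\Delta\qquad\text{and}\qquad\big(1+Gb\sqrt\ell\big)\phi(\alpha)+G\eps_q .
\]
Since $\rho^2\le CG$ and $\rho^3\le1+3\rho^2(\rho-1)\le1+CGb\sqrt\ell$, Theorem \ref{out} implies both, with $G$ in place of $G^{5/4}$. Corollary \ref{corout} is \cite[Theorem 5.2]{MS} with $\ell^{3/2}$ in place of $\ell^2$.
\end{remark}

\section{Computational Cost}

The approximant is the same as in \cite{MS}, and the usual operation count applies. For the trial space used there, (\ref{gal}) is a linear system of order $2m$. It is assembled and solved in $O(Nm^2+Mm)$ arithmetic operations and kernel evaluations.

Let $\delta$ be fixed, $M=O(N)$, $\zeta(t)=t^{\gamma/2}$, $\N(\alpha)\asymp\alpha^{-s}$ and $\N(\alpha)=N\alpha$. By (\ref{rates}), Assumption \ref{ass} allows $m=O(N^{(1-\gamma)/(1+s)}\log N)$. The cost is then $O(N^{(3+s-2\gamma)/(1+s)}\log^2N)$, which is subquadratic for $2\gamma+s>1$, in agreement with \cite[Theorem 6.1]{MS}.

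\section{Conclusion}

The error bounds of \cite{MS} depend on the data only through the three inequalities (\ref{eV})--(\ref{ep}), each of which has a short elementary proof. Given these, one energy estimate covers both smoothness regimes and both metrics.

\appendix

\section{Appendix. Proof of Auxiliary Statements}\label{apA}

\begin{proof}[Proof of Lemma \ref{nys}]
All inner products below are those of $\HK$. Put $L=\N_\infty(\alpha)$ and
\[
\Sigma=\int_\X\xi_x\otimes\xi_x\,dp(x)=TT_\alpha^{-1}.
\]
Let $Q_j$ be the orthogonal projector onto $\{\xi_{z_1},\dots,\xi_{z_j}\}^\perp$, with $Q_0=I$, and let
\[
\Sigma_j=Q_j\Sigma Q_j,\qquad A_j=\big(\Sigma_j-\tfrac12I\big)_+ .
\]
The positive part $A_j$ has finite rank because $\Sigma_j$ is compact. We show that $\E\tr A_j$ decays geometrically.

Put $y=Q_j\xi_{z_{j+1}}$, and let $\psi_1,\dots,\psi_r$ be orthonormal eigenvectors of $\Sigma_{j+1}$ for all its eigenvalues exceeding $1/2$. They lie in the range of $Q_{j+1}$, so they lie in the range of $Q_j$ and are orthogonal to $y$. Hence
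\[
\tr A_{j+1}=\sum_{i=1}^r\big\langle(\Sigma_j-\tfrac12I)\psi_i,\psi_i\big\rangle
\le\sum_{i=1}^r\langle A_j\psi_i,\psi_i\rangle
\le\tr A_j-\frac{\langle A_jy,y\rangle}L .
\]
For the last step, append $y/\|y\|_\K$ to the orthonormal system when $y\ne0$, and use $A_j\ge0$ and $\|y\|_\K^2\le L$.

Given $z_1,\dots,z_j$, the mean of $y\otimes y$ is $\Sigma_j$. So the mean of $\langle A_jy,y\rangle$ is $\tr(A_j\Sigma_j)$. This is at least $\frac12\tr A_j$, since $\lambda(\lambda-\frac12)_+\ge\frac12(\lambda-\frac12)_+$. Also $\tr A_0\le\N(\alpha)/2$, since $(\lambda-\frac12)_+\le\lambda/2$ on $[0,1]$. Thus
\[
\E\tr A_m\le\Big(1-\frac1{2L}\Big)^m\tr A_0\le\frac{\N(\alpha)}2e^{-m/(2L)} .
\]
By Markov's inequality, with the stated probability $\tr A_m\le1/4$, and then $\|\Sigma_m\|\le3/4$.

If $w$ vanishes at $z_1,\dots,z_m$, then $g=T_\alpha^{1/2}w$ satisfies $Q_mg=g$ by (\ref{repr}). Therefore
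\[
\|w\|_p^2=\langle\Sigma g,g\rangle=\langle\Sigma_mg,g\rangle\le\tfrac34\big(\|w\|_p^2+\alpha\|w\|_\K^2\big),
\]
which is the assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{bern}]
We follow \cite{Pin}. Fix vectors $x,y$ with $\|y\|\le1$ and put $r(s)=\|x+sy\|$, $F(s)=\cosh r(s)$. The function $F$ is smooth, being a power series in $r^2$. Where $r>0$ we have $r''\ge0$ and $(r')^2+rr''=\|y\|^2$. Since $\sinh r\le r\cosh r$, for $0\le s\le1$ we get
\[
F''=(r')^2\cosh r+r''\sinh r\le\|y\|^2\cosh r\le\|y\|^2e^s\cosh\|x\| .
\]
The resulting bound extends to zeros of $r$ by continuity, and is trivial if $y=0$. As $\int_0^1(1-s)e^sds<1$, Taylor's formula gives
\[
\cosh\|x+y\|\le(1+\|y\|^2)\cosh\|x\|+F'(0),
\]
where $F'(0)$ is a bounded linear function of $y$.

Let $S=\sum_i(Y_i-\E Y)$ and $0<\lambda\le1/(2a)$. Add the independent centered vectors $y=\lambda(Y_i-\E Y)$ one at a time. The linear terms have mean zero, so $\E\cosh(\lambda\|S\|)\le(1+\lambda^2\sigma^2)^n\le e^{n\lambda^2\sigma^2}$. By Markov's inequality, $\|S\|\le n\lambda\sigma^2+t/\lambda$ with probability at least $1-2e^{-t}$. It remains to take $1/\lambda=2a+\sigma\sqrt{n/t}$.
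\end{proof}

\begin{proof}[Proof of Lemma \ref{event}]
We check that each inequality fails with probability at most $\delta/3$.

Every $w\in V^\perp$ vanishes at $z_1,\dots,z_m$. So for $\alpha\le1/2$ the inequality (\ref{eV}) follows from Lemma \ref{nys}. For $\alpha>1/2$ it always holds, since $\|w\|_p^2\le2\kappa^2\alpha\|w\|_\K^2$.

Put $t=\log\frac6\delta\le3\ell$. Apply Lemma \ref{bern} to the vectors $\xi_{x_j'}$ with $a=\sigma=\sqrt{\N_\infty(\alpha)}$. Their average deviates from its mean by at most $4a\sqrt{t/M}\le C\eps_q$; for $t>M$ this follows instead from the trivial bound $2a$. Pairing with $T_\alpha^{1/2}u$ and using (\ref{repr}) gives (\ref{eq}).

Finally, apply Lemma \ref{bern} to the vectors $\xi_{x_i}\otimes\K_{x_i}$ of the Hilbert space $\HK\otimes\HK$, with $a=\kappa^2/\sqrt\alpha$ and $\sigma=\kappa\sqrt{\N(\alpha)}$. Since $\alpha\ge\ell/N$ and $\N(\alpha)\ge1/2$, we have $at/N\le3\kappa^2\sqrt{\ell/N}\le C\eps_p$. So the deviation is at most $C\eps_p$, and pairing with $(T_\alpha^{1/2}u)\otimes v$ gives (\ref{ep}).
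\end{proof}

\section{Appendix. Proof of Theorem \ref{out}}\label{apB}

We work on the event of Lemma \ref{event}.

\medskip\noindent\textbf{Step 1 (The metric of $L_{2,p}$).}
Put $\omega=(\alpha I+J_pJ_p^*)^{-1}\beta$ and $f=J_p^*\omega$. Then $\beta-J_pf=\alpha\omega$, and by (\ref{source})
\[
\|\beta-f\|_p^2+\alpha\|f\|_\K^2=\alpha\langle\beta,\omega\rangle_p\le\varkappa^2\phi^2(\alpha).
\]
Hence $D(f)\le\|\beta-f\|_p+\rho\sqrt\alpha\|f\|_\K+\eps_q\le C\rho\,\phi(\alpha)+\eps_q$. Proposition \ref{energy} and the triangle inequality give
\begin{equation}\label{step1}
\|\beta-\tb\|_p+\sqrt\alpha\,\|\tb\|_\K\le C\big(\rho^3\phi(\alpha)+\rho^2\eps_q\big),
\end{equation}
which contains the second bound of the theorem.

\medskip\noindent\textbf{Step 2 (The metric of $\HK$).}
Let $\|g\|_\K\le1$ and $u=Pg$. By (\ref{gal}),
\[
\langle J_p^*(\beta-J_p\tb),g\rangle_\K
=\langle\beta-\tb,g-u\rangle_p+\alpha\langle\tb,u\rangle_\K+(q-\hat q)(u)+(\hat p-p)(\tb u).
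\]
Here $\|u\|_\K\le1$, $\|u\|_\alpha\le\sqrt2\kappa$, and $\|g-u\|_p\le C\sqrt\alpha$ by (\ref{eV}). Using (\ref{eq}), (\ref{ep}) and taking the supremum over $g$, we get
\[
\|J_p^*(\beta-J_p\tb)\|_\K\le C\sqrt\alpha\big(\|\beta-\tb\|_p+\sqrt\alpha\,\|\tb\|_\K\big)+C\eps_q+C\eps_p\|\tb\|_\alpha .
\]
The bracket is estimated in (\ref{step1}), and Proposition \ref{energy} with $f=0$ gives $\|\tb\|_\alpha\le C\rho^2(1+\eps_q)$. Moreover, $\alpha\le\kappa^2$ and $\eps_p^2\le\alpha\N(\alpha)\le\kappa^2$. So the right side is at most
\[
C\big(\rho^3\sqrt\alpha\,\phi(\alpha)+\rho^2(\eps_p+\eps_q)\big),
\]
and (\ref{absorb}) with $k=3$ completes the proof.\qed

\section{Appendix. Explanation to Remarks \ref{cmp} and \ref{cmp2}}\label{apC}

The statements of \cite{MS} have to be read with three adjustments.

\begin{enumerate}
\item The first bound of \cite[Theorem 5.1]{MS} is printed with $M^{-1/2}+M^{-1/2}$. Its proof there arrives at $N^{-1/2}+M^{-1/2}$, which is the reading we use.
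\item The last term of the $L_{2,p}$-bound in \cite[Theorem 4.1]{MS} is printed without the factor $\sqrt\ell$. This factor is present in the lemma from which the term is derived, and we have restored it.
\item In (\ref{old}) the parameter $\delta$ must be bounded away from $1$.
\end{enumerate}

The following example shows that the last two adjustments are necessary. Let $\X=\{1,2,3\}$, let $p=q$ be uniform, and let $\K(x,y)$ be $1$ for $x=y$ and $0$ otherwise. Then $T=I/3$, $\N_\infty(\alpha)\le3$, and $\beta=1$ satisfies the source condition with $\phi(t)=\sqrt t$. Take $M=N\to\infty$ and $\alpha=N^{-2/3}$.

First fix $\delta$ and let $m=\lceil\sqrt N\rceil$. For large $N$ the conditions (\ref{old}) hold, and $G\to1$. Without $\sqrt\ell$ the $L_{2,p}$-bound would eventually be at most $C/\sqrt N$, with $C$ independent of $\delta$. However, with probability tending to one we have $V=\HK$ and
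\[
\tb(1)=\frac{\hat q(\{1\})}{\alpha+\hat p(\{1\})}.
\]
So $\sqrt N(\tb(1)-1)$ converges in law to a centered normal variable with variance $4$. Since $\|\beta-\tb\|_p\ge|\tb(1)-1|/\sqrt3$, such a bound fails for small $\delta$.

Next let $\delta=e^{-1/N}$. For large $N$ the conditions (\ref{old}) allow $m=1$. Then $\tb$ always vanishes at one of the three points, so the error stays away from zero while the bounds tend to zero. Under Assumption \ref{ass} this cannot occur, and Theorems \ref{in} and \ref{out} hold for all $0<\delta<1$.

\end{document}
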